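\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Ror}{R({\rm oracle},f)}

\begin{document}

\title{\bf Edge recovery in linear ill-posed problems: overcompleteness does not improve the rate exponent under the sparse Riesz condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study recovery of a $d$-dimensional image with an edge of finite smoothness $\alpha\ge2$, observed through an operator with degree of ill-posedness $\beta$ in white noise of level $\sigma$. Model selection in an overcomplete dictionary is known to mimic the ideal model under the sparse Riesz condition, which bounds the eigenvalues of the Gram matrix from above and below on unions of two models. We prove that this condition forces the worst-case risk of the ideal model, and of the projection estimator after any selection rule, to be at least of order $\sigma^{4/(d+1+4\beta)}$. The exponent depends neither on $\alpha$ nor on the size of the dictionary. An orthonormal system tuned to $\sigma$ attains it up to an arbitrarily small loss, whereas for $\alpha>2$ some dictionaries that violate the condition give a larger exponent. For direct observations we also show that the upper eigenvalue bound cannot be omitted. The proof combines a resampling argument with decoupling for the cone.
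\end{abstract}

\noindent{\em AMS Subject Classification}: Primary: 62G05. Secondary: 41A46, 42B10.

\section{Introduction}\label{sec:intro}

In tomography, microscopy and many other kinds of imaging, an object $f$ is seen only through a smoothing linear operator $A$ and in the presence of noise:
\begin{equation}\label{eq:model}
y=Af+\sigma\varepsilon .
\end{equation}
Here $\varepsilon$ is Gaussian white noise. Inversion of $A$ amplifies the noise, so each estimated coefficient of $f$ is expensive, and accuracy depends on how economically $f$ can be represented.

The singular value decomposition and the wavelet-vaguelette decomposition (Donoho, 1995) represent $f$ in an orthonormal basis. In search of sparser representations, Pensky (2016) replaced the basis by an overcomplete dictionary of $p$ atoms and applied the Lasso. Abramovich, De Canditiis \& Pensky (2018) used penalized model selection and Q-aggregation over models of at most $r/2$ atoms. They bounded the risk of the selected model by a multiple of
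\begin{equation}\label{eq:ADP}
\frac{\kappa_r^2}{\nu_r^2}\,\ln p\ \Ror ,
\end{equation}
where $\Ror$ is the risk of the ideal model, and $\nu_r^2$ and $\kappa_r^2$ are the smallest and largest $r$-sparse eigenvalues of the Gram matrix. Boundedness of $\kappa_r^2/\nu_r^2$ is the {\em sparse Riesz condition} of Zhang \& Huang (2008). It is implied by the restricted isometry property (Cand\`es \& Tao, 2005) and by the usual incoherence assumptions. It permits enormous redundancy: for a fixed $r$, the number of atoms can grow exponentially with the dimension of their span.

An oracle inequality does not say how good the oracle is. The case for these methods needs a dictionary that satisfies the condition and also outperforms a basis on objects of interest. Images with edges are the standard test. For planar $C^2$ edges, curvelets give squared $N$-term approximation error $N^{-2}$ up to logarithms, and risk exponent $4/5$ in tomography (Cand\`es \& Donoho, 2002, 2004). For $C^\alpha$ edges with $\alpha>2$, the highly redundant bandlet and surflet dictionaries improve $N^{-2}$ to $N^{-\alpha}$ (Le Pennec \& Mallat, 2005; Chandrasekaran {\em et al.}, 2009). With direct observations, model selection turns this into a nearly minimax estimator (Dossal, Le Pennec \& Mallat, 2011).

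We show that this gain is incompatible with the sparse Riesz condition. In the plane, no dictionary with bounded $\kappa_{2N}/\nu_{2N}$ has worst-case squared $N$-term error of smaller order than $N^{-2}$ over $C^\alpha$ edges, for any finite $\alpha\ge2$. In dimension $d$, if $A$ smooths by $\beta$ derivatives and $\kappa_r/\nu_r$ is bounded, the worst-case oracle risk is at least of order $\sigma^{4/(d+1+4\beta)}$. The same holds for the projection estimator on a model of at most $r/2$ atoms selected from the data in any way. The dictionary may have any size, and it may be designed for the given $A$, $\alpha$ and $\sigma$. When $A$ has degree of ill-posedness exactly $\beta$, an orthonormal system already attains this exponent up to an arbitrarily small loss.

Earlier lower bounds are of a different kind. Entropy arguments (Donoho, 2001) restrict the number of atoms that may be searched, and yield $N^{-\alpha}$. Sch\"afer (2016) proved the barrier $N^{-2}$ for curvelets with an arbitrary scaling law and for related systems. Elbr\"achter \& Petersen (2026) bound dictionary approximation under a Riesz-type restriction, for other classes.

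The difficulty in our setting is that the condition controls only $r$ atoms at a time. It bounds neither the number of atoms nor the upper frame constant, so there is nothing to count globally. We first use the lower eigenvalue to show that a good model must respond to many independent local displacements of the edge. The upper eigenvalue then forces some atoms to correlate strongly with a single short piece of the edge. Finally, the decoupling theorem of Bourgain \& Demeter (2015) shows that, if the models are too small, such atoms accumulate on still shorter pieces more than the upper eigenvalue allows.

Section \ref{sec:setup} fixes the setting. Section \ref{sec:lower} states the lower bounds, and Section \ref{sec:upper} shows that the exponent is sharp and examines the two halves of the condition. Section \ref{sec:example} specializes to tomography. Proofs are collected in the Appendix.

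\section{Setup and notations}\label{sec:setup}

Let $d\ge2$, $k=d-1$ and $\Omega=[0,1]^d$. Points are written as $(t,x)\in\R^k\times\R$, and functions in $L^2(\Omega)$ are extended by zero. The operator $A$ in \eqref{eq:model} maps $L^2(\Omega)$ into a separable Hilbert space. For some $\beta\ge0$, the lower bounds assume
\begin{equation}\label{eq:A1}
\|Au\|\le C_A\|u\|_{H^{-\beta}(\R^d)},\qquad u\in L^2(\Omega),
\end{equation}
and the upper bounds assume
\begin{equation}\label{eq:A2}
\|Au\|\ge c_A\|u\|_{H^{-\beta}(\R^d)},\qquad u\in L^2(\Omega).
\end{equation}
If both hold with positive constants, $A$ has degree of ill-posedness $\beta$.

We use boundary fragments as in Korostelev \& Tsybakov (1993). For $2\le\alpha<\infty$, let $\cF_\alpha$ consist of the functions
$$
f_\gamma(t,x)=\ind\{0\le x\le\gamma(t)\},
$$
where $\gamma:\R^k\to[0,1]$ vanishes outside $[0,1]^k$ and $\|\gamma\|_{C^\alpha}\le1$. The last condition means that the derivatives up to order $\lceil\alpha\rceil-1$ are bounded by one, and those of the highest order are H\"older with exponent $\alpha+1-\lceil\alpha\rceil$ and constant one. Our lower bounds hold a fortiori for any larger class.

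A dictionary $\Phi=\{\phi_1,\ldots,\phi_p\}$ is a finite family of real unit vectors in $L^2(\Omega)$, and $\Phi\theta=\sum_j\theta_j\phi_j$. For an integer $r\ge2$ put
$$
\nu_r^2=\min_{1\le\|\theta\|_0\le r}\frac{\|\Phi\theta\|^2}{\|\theta\|^2},\qquad
\kappa_r^2=\max_{1\le\|\theta\|_0\le r}\frac{\|\Phi\theta\|^2}{\|\theta\|^2},\qquad
K_r=\frac{\kappa_r^2}{\nu_r^2}.
$$
Note that $\nu_r\le1\le\kappa_r$. The admissible models are $\cM=\{M\subseteq\{1,\ldots,p\}:|M|\le r/2\}$. We allow $r=2p$, in which case every model is admissible. Let $H_M$ be the orthogonal projection on the span of $\{\phi_j:j\in M\}$, and $f_M=H_Mf$.

In statistical statements the atoms belong to the range of $A^*$, and $\psi_j$ is the solution of $A^*\psi_j=\phi_j$ of minimal norm. Let $\Phi_M$ and $\Psi_M$ have columns $\phi_j$ and $\psi_j$, $j\in M$. The projection estimator is $\hat f_M=\Phi_M(\Phi_M^*\Phi_M)^{+}\Psi_M^*y$, where $+$ denotes the pseudo-inverse, and
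\begin{equation}\label{eq:risk}
E\|\hat f_M-f\|^2=\|f-f_M\|^2+\sigma^2\,{\rm Tr}\{(\Phi_M^*\Phi_M)^{+}\Psi_M^*\Psi_M\}.
\end{equation}
The oracle risk $\Ror$ is the minimum of \eqref{eq:risk} over $\cM$. If $\nu_r>0$ and $M\in\cM$, then
\begin{equation}\label{eq:trace}
\kappa_r^{-2}\sum_{j\in M}\|\psi_j\|^2\le{\rm Tr}\{(\Phi_M^*\Phi_M)^{-1}\Psi_M^*\Psi_M\}\le\nu_r^{-2}\sum_{j\in M}\|\psi_j\|^2 .
\end{equation}
All rates are expressed through the strictly increasing function
$$
\rho(\alpha)=\frac{2\alpha}{\alpha(1+2\beta)+d-1},\qquad\mbox{so that}\qquad\rho(2)=\frac4{d+1+4\beta}.
$$

\section{Model selection under the sparse Riesz condition}\label{sec:lower}

We begin with approximation, where there is neither an operator nor noise.

\begin{theorem}\label{th:approx}
Let $2\le\alpha<\infty$. There are positive $c$, $\eta_0$ and $N_0$, depending on $d$ and $\alpha$ only, with the following property. If $N\ge N_0$ and a dictionary of any size satisfies $K_{2N}\le N^{\eta_0}$, then
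$$
\sup_{f\in\cF_\alpha}\ \min_{|M|\le N}\|f-f_M\|^2\ \ge\ c\,K_{2N}^{-6}\,N^{-2/(d-1)} .
$$
\end{theorem}

In an inverse problem a model is charged for its variance rather than its size, and a large model of smooth atoms may be cheap. The barrier persists.

\begin{theorem}\label{th:oracle}
Let $2\le\alpha<\infty$ and assume \eqref{eq:A1}. There are positive $c$, $\eta_0$ and $\sigma_0$, depending on $d$, $\alpha$, $\beta$ and $C_A$ only, with the following property. For every $\sigma\le\sigma_0$, every dictionary and every $r$ such that $K_r\le\sigma^{-\eta_0}$,
$$
\sup_{f\in\cF_\alpha}\Ror\ \ge\ c\,K_r^{-(d+3)/2}\,\sigma^{\rho(2)} .
$$
\end{theorem}

A data-driven model can in principle do better than every fixed one, so Theorem \ref{th:oracle} does not yet bound the risk of an estimator. Call $\hat f=\Phi\hat\theta$ a {\em selection estimator} if $\hat\theta$ vanishes outside a random set $\widehat M\in\cM$ and, for some nonrandom $\lambda_j\ge0$,
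\begin{equation}\label{eq:select}
|\langle y,\psi_j\rangle-\langle\hat f,\phi_j\rangle|=\lambda_j,\qquad j\in\widehat M .
\end{equation}
With $\lambda_j=0$ this is the projection estimator $\hat f_{\widehat M}$ after an arbitrary, possibly randomized, selection rule. Penalized empirical risk, stepwise search and simulated annealing are examples. With $\lambda_j>0$, \eqref{eq:select} is the stationarity condition of the weighted Lasso criterion $\|\Phi\theta\|^2-2\sum_j\theta_j\langle y,\psi_j\rangle+2\sum_j\lambda_j|\theta_j|$ minimized over $\|\theta\|_0\le r/2$.

\begin{theorem}\label{th:select}
If $\nu_r>0$, then every selection estimator satisfies, for every $f\in L^2(\Omega)$,
$$
E\|\hat f-f\|^2\ \ge\ \frac{\Ror}{202\,K_r}.
$$
\end{theorem}

Theorems \ref{th:oracle} and \ref{th:select} together give the following.

\begin{corollary}\label{cor}
Under the conditions of Theorem \ref{th:oracle}, every selection estimator satisfies
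$$
\sup_{f\in\cF_\alpha}E\|\hat f-f\|^2\ \ge\ c\,K_r^{-(d+5)/2}\,\sigma^{\rho(2)} .
$$
In particular, a selection estimator can have maximal risk $O(\sigma^{\rho'})$ with $\rho'>\rho(2)$ only if $K_r$ is at least a fixed positive power of $1/\sigma$ for all small $\sigma$.
\end{corollary}

Thus the two factors $K_r$ and $\Ror$ in \eqref{eq:ADP} are in conflict. As long as the first is bounded, or grows logarithmically, the worst-case exponent of the second does not benefit from smoothness of the edge beyond two derivatives.

\section{Attainable rates}\label{sec:upper}

\begin{theorem}\label{th:upper}
Let $2\le\alpha<\infty$, $\eta>0$, and assume \eqref{eq:A2}. In each of the following cases, for every small $\sigma$ there are a dictionary with $p\le\sigma^{-C}$ and a rule $\widehat M$ such that, with $r=2p$,
$$
\sup_{f\in\cF_\alpha}\left\{\Ror+E\|\hat f_{\widehat M}-f\|^2\right\}\le C\sigma^{\rho(\alpha')-\eta},
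$$
where $C$ does not depend on $\sigma$.
\begin{enumerate}
\item The dictionary is orthonormal, and $\alpha'=2$.
\item No condition is imposed on the eigenvalues, and $\alpha'=\alpha$.
\item $A$ is the identity, $\beta=0$, the dictionary has $\nu_r^2\ge1/2$, and $\alpha'=(d+1)\alpha/(\alpha+d-1)$.
\end{enumerate}
\end{theorem}

For an operator with degree of ill-posedness $\beta$, part 1 and Corollary \ref{cor} identify $\rho(2)$ as the best exponent of selection estimators, both over sparse Riesz dictionaries and over orthonormal ones. Part 2 is a routine adaptation of surflets. It is included to show that for $\alpha>2$ the barrier comes from the condition, and not from the estimation problem.

In part 3, $2<\alpha'<\alpha$ whenever $\alpha>2$, so the bound on $\kappa_r$ cannot be removed from Theorem \ref{th:oracle}. Neither can the bound on $\nu_r$. Indeed, for the identity operator take $r=2$ and normalize the nonzero elements of a $\sigma$-net of $\cF_\alpha$. Then $\kappa_2^2\le2$ and $\Ror\le2\sigma^2$.

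\section{Example and remarks}\label{sec:example}

The planar Radon transform has degree of ill-posedness $1/2$ (Natterer, 1986, Section II.5), so $\rho(\alpha)=2\alpha/(2\alpha+1)$. Model selection in a suitable dictionary achieves any exponent below $6/7$ for $C^3$ edges, and exponents close to one for very smooth edges. Under the sparse Riesz condition the best exponent is $4/5$ for every finite $\alpha\ge2$. This is the exponent that Cand\`es \& Donoho (2002) obtained for $C^2$ edges.

The results have three limitations. First, the lower bounds are worst-case, and the unfavorable image depends on the dictionary and on $\sigma$. Second, a convex combination of projection estimators need not be a selection estimator. For Q-aggregation, Theorem \ref{th:oracle} therefore bounds the right-hand side of the oracle inequality but not the risk itself. Third, we do not know the best exponent when only $\nu_r$ is controlled, or the best powers of $K_r$ in the lower bounds.

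\section*{Appendix}

Throughout, $c$ and $C$ are positive constants that may change from line to line. They do not depend on the dictionary, on $r$, or on the resolution $h>0$, which is always sufficiently small. We write $\nu,\kappa,K$ for $\nu_r,\kappa_r,K_r$. For complex functions, $\langle\phi,v\rangle=\int\phi v$ without conjugation.

\begin{lemma}\label{lem:bessel}
Let $v$ be a complex function with $\|v\|\le1$. Then $\sum_{j\in M}|\langle\phi_j,v\rangle|^2\le\kappa^2$ whenever $|M|\le r$. Consequently, fewer than $r$ indices satisfy $|\langle\phi_j,v\rangle|^2>\kappa^2/r$, and the sum of $|\langle\phi_j,v\rangle|^2$ over them is at most $\kappa^2$.
\end{lemma}

\begin{proof}
Apply $\|\Phi_M^*\|=\|\Phi_M\|\le\kappa$ to the real and imaginary parts of $v$.
\end{proof}

Next we record two known inequalities. Put $q=2+4/k$. For a cube $J\subseteq[0,1]^k$ of side $\ell_J$, with concentric triple $3J$, define
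$$
\Pi_J=\{\xi\,(1,t,|t|^2+u):\ 1/4\le\xi\le4,\ t\in3J,\ |u|\le2\ell_J^2\}\subset\R^{k+2}.
$$
These are the usual thickened sectors of a cone that is a linear image of the light cone. The spectrum of a function is the support of its Fourier transform.

\begin{lemma}\label{lem:known}
Let $J$ run over non-overlapping cubes in $[0,1]^k$ of a common side $\ell_0$, and let $G_J\in L^2(\R^{k+2})$ have spectrum in $h^{-1}\Pi_J$.
\begin{enumerate}
\item For every $\eta>0$, $\ \|\sum_JG_J\|_q\le C_\eta\,\ell_0^{-\eta}(\sum_J\|G_J\|_q^2)^{1/2}$.
\item $\|\sum_JG_J\|_q\le C\ell_0h^{-1}\|\sum_JG_J\|_2$.
\end{enumerate}
\end{lemma}

Part 1 is $\ell^2$ decoupling for the cone (Bourgain \& Demeter, 2015, Theorem 1.2), which is invariant under dilations. For $h=1$, part 2 is the $L^2\to L^q$ extension estimate for the cone (Strichartz, 1977), integrated across a layer of thickness $O(\ell_0^2)$ by the Cauchy--Schwarz inequality. Dilation contributes the factor $h^{-(k+2)(1/2-1/q)}=h^{-1}$.

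\medskip
We test atoms against thin pieces of paraboloids. Let $\Gamma(t)=(1,t,|t|^2)$. Fix $\omega(x)=\int\omega_0(\xi)e^{-ix\xi}d\xi$ with $\|\omega\|=1$, where $\omega_0\ge0$ is smooth and supported in $[1,2]$. Then $c_\omega=\int_{-1}^1\omega=\int2\omega_0(\xi)\xi^{-1}\sin\xi\,d\xi>0$. For $a\in\R^{k+2}$ and a cube $I\subseteq[0,1]^k$ of volume $|I|$, define the unit vector
$$
v_{a,I}(t,x)=(h|I|)^{-1/2}\,\ind_I(t)\ \omega\!\left(\frac{x-a\cdot\Gamma(t)}h\right).
$$
For $\phi\in L^2(\R^d)$, let $\hat\phi(t,\xi)=\int\phi(t,x)e^{-ix\xi}dx$ and
$$
w_I(\phi)=\int_I\int_{1/h}^{2/h}|\hat\phi(t,\xi)|^2d\xi\,dt,\qquad w(\phi)=w_{[0,1]^k}(\phi).
$$
We have
\begin{equation}\label{eq:cone}
\langle\phi,v_{a,I}\rangle=(h|I|)^{-1/2}\int_I\int\omega_0(\xi)\,\hat\phi(t,\xi/h)\,e^{i\xi a\cdot\Gamma(t)/h}\,d\xi\,dt .
\end{equation}
The map $(\xi,t)\mapsto(\xi,\xi t)/h$ has Jacobian $\xi^kh^{-d}$. Hence Plancherel's identity gives, for every value of the last coordinate $a_{d+1}$,
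\begin{equation}\label{eq:planch}
\int_{\R^d}|\langle\phi,v_{a,I}\rangle|^2\,da_1\cdots da_d\le Ch^d|I|^{-1}w_I(\phi).
\end{equation}

Fix a Schwartz function $\Upsilon\ge0$ on $\R^{k+2}$ with $\Upsilon\ge1$ on the unit ball and spectrum in a sufficiently small ball around zero. Put $X_I(a)=\Upsilon(a)\langle\phi,v_{a,I}\rangle$. For a function $Y$ on a measure space let
$$
T(Y,\tau)=\|(|Y|-\tau)_+\|_2 .
$$
We use two elementary properties:
\begin{equation}\label{eq:T}
T(Y+Y',\tau+\tau')\le T(Y,\tau)+T(Y',\tau'),\qquad T(Y,\tau)^2\le\tau^{2-q}\|Y\|_q^q .
\end{equation}

The next lemma says that large correlations of $\phi$ with long pieces come with much more energy on shorter pieces, above an only slightly lower threshold. Truncating by amplitude scale by scale is in the spirit of the pruning in Guth, Maldague \& Wang (2024).

\begin{lemma}\label{lem:prune}
Let $0<\eta_1<1$, $n=\lceil k/\eta_1\rceil$ and $\eta_2=\eta_1/(kn)$. Let $Q\subseteq[0,1]^k$ be a cube of side $\ell\ge\sqrt h$. Put $L=\lfloor(\ell/\sqrt h)^{1/n}\rfloor$, and let $\cD_i$ be the partition of $Q$ into cubes of side $\ell L^{-i}$. Then for small $h$, all $\phi\in L^2(\R^d)$ and all $\tau>0$,
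$$
T(X_Q,\tau)^2\le C\left\{h^{\eta_2}+h\left(\frac{w(\phi)}{\ell^k\tau^2}\right)^{2/k}\right\}\sum_{i=1}^n\frac1{|\cD_i|}\sum_{I\in\cD_i}T(X_I,h^{\eta_1}\tau)^2 .
$$
The constant $C$ and the bound on $h$ depend on $d$ and $\eta_1$ only.
\end{lemma}

\begin{proof}
The cubes of $\cD_n$ have side between $\sqrt h$ and $2^n\sqrt h$. By \eqref{eq:cone} and the choice of $\Upsilon$, the spectrum of $X_J$ for $J\in\cD_i$, $i\le n$, lies in the part of $h^{-1}\Pi_J$ where $1/2\le\xi\le3$, $t\in2J$ and $|u|\le\ell_J^2$.

Let $P_J$ be a Fourier multiplier whose symbol equals one on this part and is supported in $h^{-1}\Pi_J$. The substitution $(\xi,t,u)\mapsto(\xi,t_J+\ell_Jt,\ell_J^2u)$, where $t_J$ is a corner of $J$, is a linear map of $\R^{k+2}$. So all the symbols can be taken to be linear images of one smooth compactly supported function. Their kernels then have the same $L^1$ norm, and the $P_J$ are uniformly bounded on $L^2$, $L^q$ and $L^\infty$.

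Equip $\cD_i\times\R^{k+2}$ with the product of the uniform probability and Lebesgue measure, and regard $X^{(i)}=(X_I)_{I\in\cD_i}$ as a function on this space. For a function $Y$ on $\cD_{i+1}\times\R^{k+2}$ define
$$
(S_iY)_I=L^{-k/2}\sum_{J\in\cD_{i+1},\,J\subseteq I}P_JY_J,\qquad I\in\cD_i .
$$
Then $X^{(i)}=S_iX^{(i+1)}$, and
\begin{equation}\label{eq:S}
\|S_iY\|_2\le C\|Y\|_2,\qquad\|S_iY\|_q^q\le Ch^{-\eta_2}\|Y\|_q^q,\qquad\|S_iY\|_\infty\le Ch^{-\eta_1/4}\|Y\|_\infty .
\end{equation}
The first bound holds because the sets $\Pi_J$ have bounded overlap. The second follows from part 1 of Lemma \ref{lem:known} and Jensen's inequality. The third follows from $L^{k/2}\le h^{-k/(4n)}$.

Write $[Y]_\tau=Y\min(1,\tau/|Y|)$ for truncation. Put $\tau_*=h^{\eta_1}\tau$ and $T_*=\max_{1\le i\le n}T(X^{(i)},\tau_*)$. Let $Y^{(n)}=[X^{(n)}]_{\tau_*}$ and $Z^{(n)}=X^{(n)}-Y^{(n)}$, and recursively $Y^{(i)}=S_iY^{(i+1)}$ and $Z^{(i)}=S_iZ^{(i+1)}$. Then $X^{(i)}=Y^{(i)}+Z^{(i)}$, and
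\begin{equation}\label{eq:YZ}
\|Z^{(i)}\|_2\le C\min(T_*,\|X^{(n)}\|_2)\quad(i\ge0),\qquad T(Y^{(i)},\tau_*)\le CT_*\quad(i\ge1).
\end{equation}

The spectrum of $Z^{(0)}$ lies in the union of the sets $h^{-1}\Pi_J$, $J\in\cD_n$. Moreover $\|X^{(n)}\|_2^2\le Ch^d\ell^{-k}w(\phi)$ by \eqref{eq:planch} and the decay of $\Upsilon$. Part 2 of Lemma \ref{lem:known}, \eqref{eq:T} and \eqref{eq:YZ} give
\begin{equation}\label{eq:Z}
T(Z^{(0)},\tau/2)^2\le C\tau^{2-q}h^{-q/2}\|X^{(n)}\|_2^{q-2}\,T_*^2\le Ch\left(\frac{w(\phi)}{\ell^k\tau^2}\right)^{2/k}T_*^2 .
\end{equation}

To treat $Y^{(0)}$, put $\tau^{(i)}=\frac12\tau h^{i\eta_1/(2n)}$. For small $h$ all these thresholds exceed $\tau_*$, so $T(Y^{(n)},\tau^{(n)})=0$. Split $Y=Y^{(i+1)}$ as
$$
Y=[Y]_{\tau_*}+\big([Y]_{\tau^{(i+1)}}-[Y]_{\tau_*}\big)+\big(Y-[Y]_{\tau^{(i+1)}}\big)=Y_1+Y_2+Y_3,
$$
and apply one bound from \eqref{eq:S} to each term. First, $\|S_iY_1\|_\infty\le C\tau h^{3\eta_1/4}\le\tau^{(i)}/2$. Second, $|Y_2|\le\tau^{(i+1)}$ and $\|Y_2\|_2\le CT_*$ by \eqref{eq:YZ}, so
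$$
T(S_iY_2,\tau^{(i)}/2)^2\le Ch^{-\eta_2}\big(\tau^{(i+1)}/\tau^{(i)}\big)^{q-2}\,T_*^2=Ch^{\eta_2}T_*^2 .
$$
Third, $\|S_iY_3\|_2\le CT(Y^{(i+1)},\tau^{(i+1)})$. Therefore
$$
T(Y^{(i)},\tau^{(i)})\le Ch^{\eta_2/2}T_*+CT(Y^{(i+1)},\tau^{(i+1)}).
$$
Since $n$ does not depend on $h$, iteration gives $T(Y^{(0)},\tau/2)^2\le Ch^{\eta_2}T_*^2$. Together with \eqref{eq:Z} and \eqref{eq:T}, this proves the lemma.
\end{proof}

We now fix the ingredients of the unfavorable images. Let $Q_0=[1/4,3/4]^k$, and let $0\le\vartheta\le1$ be smooth, supported in $(0,1)^k$ and equal to one on $Q_0$. Choose $0<c_0<1/4$ and a small ball $B_0$ centered at $(2c_0,0,\ldots,0)\in\R^{k+2}$ so that every $a\in B_0$ satisfies
$$
|a|\le3/4,\qquad\|\vartheta\,(a\cdot\Gamma)\|_{C^\alpha}\le1/2,\qquad|a\cdot\Gamma-2c_0|\le c_0/2\ \mbox{ on }[0,1]^k .
$$
Let $0\le\chi\le1$ be smooth, supported in $(0,1)^d$ and equal to one on $Q_0\times[c_0,3c_0]$. Put $w_j=w(\chi\phi_j)$.

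\begin{lemma}\label{lem:main}
There are positive $c_1$, $\eta_3$ and $h_0$, depending on $d$ and $\alpha$ only, with the following property. If $h\le h_0$ and $K\le h^{-\eta_3}$, then there is $f\in\cF_\alpha$ such that every $M\in\cM$ satisfies
$$
\|f-f_M\|^2>c_1h/K\qquad\mbox{or}\qquad\sum_{j\in M}w_j>N:=c_1\nu^2K^{-1-k/2}h^{-k/2}.
$$
\end{lemma}

\begin{proof}
Suppose, on the contrary, that each $f\in\cF_\alpha$ has a model $M(f)\in\cM$ with
\begin{equation}\label{eq:contra}
\|f-f_{M(f)}\|^2\le c_1h/K,\qquad\sum_{j\in M(f)}w_j\le N .
\end{equation}
Here $c_1\le1$, and the constants below do not depend on $c_1$.

Let $\iota=1/\{2d(\alpha+2)\}$ and take $\ell\asymp h^\iota$ with $1/(4\ell)$ an integer. Divide $Q_0$ into $s=(4\ell)^{-k}$ cubes of side $2\ell$, and let $\cQ$ be the family of concentric cubes of side $\ell$. Let $\vartheta_Q$ be the rescaled copy of $\vartheta$ that is supported in $2Q$ and equals one on $Q$. Consider
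\begin{equation}\label{eq:gamma}
\gamma(t)=\vartheta(t)\,a\cdot\Gamma(t)+\sum_{Q\in\cQ}\vartheta_Q(t)\{z_Q\cdot\Gamma(t)+h\zeta_Q\},
\end{equation}
where $a\in B_0$, $z_Q\in[0,\ell^{\alpha+1}]^d\times\{0\}$ and $\zeta_Q\in\{-1,1\}$ are independent and uniformly distributed.

Since $h\le\ell^{\alpha+1}$, the derivatives of the sum in \eqref{eq:gamma} up to order $\lceil\alpha\rceil$ are $O(\ell^{\alpha+1-\lceil\alpha\rceil})=o(1)$. Hence $f_\gamma\in\cF_\alpha$, and $c_0\le\gamma\le3c_0$ on $Q_0$. Over $Q$ the edge is the paraboloid $(a+z_Q)\cdot\Gamma$ shifted by $h\zeta_Q$. Put
$$
u_Q=\chi\,v_{a+z_Q,Q},\qquad b_{jQ}=\langle\phi_j,u_Q\rangle .
$$
The functions $u_Q$ have disjoint supports and norms at most one, and they do not depend on $\zeta$.

\medskip
{\em Step 1: one model responds to many displacements.} We claim that for all $a$ and $z=(z_Q)$ there is $M\in\cM$ with
\begin{equation}\label{eq:step1}
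\sum_{j\in M}w_j\le N,\qquad\sum_{j\in M}\sum_Q|b_{jQ}|^2\ge c_2\nu^2s ,
\end{equation}
where $0<c_2\le1$ depends on $d$ only.

Fix $a$ and $z$. Form a random set $F\subseteq\cQ$ by including each cube with probability $\varpi$, independently of the other cubes and of $\zeta$. Obtain $\zeta'$ from $\zeta$ by reversing the signs in $F$. Let $f,f'$ be the two images and $M,M'$ their models. Put
$$
u=\sum_{Q\in F}\zeta_Qu_Q,\qquad g=H_Mf-H_{M'}f' .
$$
Over $Q\in F$ we have $f-f'=\zeta_Q\ind\{|x-(a+z_Q)\cdot\Gamma(t)|<h\}$ almost everywhere. Thus
$$
\langle f-f',u\rangle=c_\omega(h\ell^k)^{1/2}|F|,\qquad\|f-f'\|^2\le2h(2\ell)^k|F|,\qquad\|u\|^2\le|F| .
$$
Also $E|F|=\varpi s$, and $\|g-(f-f')\|\le2(c_1h/K)^{1/2}$. So if $c_1/K$ is at most a small constant times $\varpi$, then
$$
E|\langle g,u\rangle|\ge c\,\varpi(hs)^{1/2},\qquad E\|g\|^2\le C\varpi h .
$$
Now $g=\Phi\theta$ with $\theta$ supported on $M\cup M'$. This set has at most $r$ elements, so $\|\theta\|\le\|g\|/\nu$. By the Cauchy--Schwarz inequality,
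$$
E\sum_{j\in M\cup M'}|\langle\phi_j,u\rangle|^2\ge\frac{\nu^2(E|\langle g,u\rangle|)^2}{E\|g\|^2}\ge4c_2\nu^2\varpi s,
$$
with $c_2\le1$ independent of $\varpi$.

The pair $(\zeta,\zeta')$ is exchangeable, and the exchange turns $u$ into $-u$. The sum over $M$ alone therefore has at least half of this expectation. Given $\zeta$, the model $M$ is fixed, and
$$
E\big(|\langle\phi_j,u\rangle|^2\,\big|\,\zeta\big)=\varpi^2\Big|\Big\langle\phi_j,\sum_Q\zeta_Qu_Q\Big\rangle\Big|^2+\varpi(1-\varpi)\sum_Q|b_{jQ}|^2 .
$$
Summing over $M$ and using Lemma \ref{lem:bessel}, we get
$$
2c_2\nu^2\varpi s\le\varpi^2\kappa^2s+\varpi\,E\sum_{j\in M}\sum_Q|b_{jQ}|^2 .
$$
Take $\varpi=c_2/K$, which is permitted when $c_1$ is small. Then some value of $\zeta$ gives \eqref{eq:step1}.

\medskip
{\em Step 2: much of the response comes from single cubes.} Expectations are now over $a$ and $z$. Put
$$
\delta=\frac{c_2}{16K},\qquad\mu_j=\delta\kappa^2\Big(\frac1r+\frac{w_j}N\Big),\qquad\tau_j^2=\delta s\mu_j .
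$$
We claim that
\begin{equation}\label{eq:step2}
E\sum_Q\sum_{j=1}^p|b_{jQ}|^2\,\ind\{|b_{jQ}|>\tau_j\}\ge c_2\nu^2s/2 .
\end{equation}

Given $a$, the variables $b_{jQ}$ are independent for different $Q$. By \eqref{eq:planch}, the choice of $\iota$ and $N\le h^{-k/2}$,
\begin{equation}\label{eq:rare}
E(|b_{jQ}|^2\mid a)\le C\ell^{-(\alpha+1)d-k}h^dw_j\le Chw_j/N\le\pi_0\mu_j,\qquad\mbox{where }\pi_0=CKh .
\end{equation}
Let $m=\lceil2/\delta\rceil$. If $\eta_3$ and $h_0$ are small, then $16\pi_0\le\delta^3$ and $\delta s\ge4m$.

Define
$$
n_j=\#\{Q:|b_{jQ}|^2>\mu_j\},\qquad W_j=\sum_Q|b_{jQ}|^2\,\ind\{\kappa^2/r<|b_{jQ}|^2\le\tau_j^2\}.
$$
Then
$$
\sum_Q|b_{jQ}|^2\le s\mu_j+\frac{\kappa^2}r\,n_j+W_j+\sum_Q|b_{jQ}|^2\ind\{|b_{jQ}|>\tau_j\}.
$$
Sum this over the model in \eqref{eq:step1}. Use $\sum_{j\in M}\mu_j\le2\delta\kappa^2$, $|M|\le r$, $n_j\le\delta s+s\ind\{n_j>\delta s\}$ and $W_j\le s\mu_j+W_j^2/(s\mu_j)$. The result is
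\begin{equation}\label{eq:split}
c_2\nu^2s\le5\delta\kappa^2s+\frac{\kappa^2s}r\,\#\{j:n_j>\delta s\}+\sum_{j=1}^p\frac{W_j^2}{s\mu_j}+\sum_{j=1}^p\sum_Q|b_{jQ}|^2\ind\{|b_{jQ}|>\tau_j\}.
\end{equation}

Consider the second term. Fix $m$ cubes, and suppose that $|b_{jQ}|^2>\mu_j$ on each of them. Choose $e_Q\in\{\pm1,\pm i\}$ with ${\rm Re}(e_Qb_{jQ})\ge|b_{jQ}|/\sqrt2$. Summing over these cubes,
$$
\Big|\Big\langle\phi_j,m^{-1/2}\sum e_Qu_Q\Big\rangle\Big|^2>m\mu_j/2\ge\kappa^2/r .
$$
By Lemma \ref{lem:bessel}, each of the $4^m$ patterns $(e_Q)$ serves fewer than $r$ indices. So there are at most $4^mr$ such $j$.

Given $a$, by \eqref{eq:rare}, Markov's inequality and independence, each of these indices also exceeds its threshold on $m$ further specified cubes with probability at most $\pi_0^m$. Hence
$$
E\sum_j\binom{n_j}{2m}\le\binom s{2m}4^mr\,\pi_0^m .
$$
If $n_j>\delta s\ge4m$, then $\binom{n_j}{2m}\ge(\delta/2)^{2m}\binom s{2m}$. It follows that
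$$
E\,\#\{j:n_j>\delta s\}\le r(16\pi_0/\delta^2)^m\le\delta r .
$$

For the third term, note that given $a$, $W_j$ is a sum of independent variables with values in $[0,\tau_j^2]$. By \eqref{eq:rare},
$$
E(W_j^2\mid a)\le\{\tau_j^2+E(W_j\mid a)\}E(W_j\mid a)\le2\delta s\mu_j\,E(W_j\mid a).
$$
Lemma \ref{lem:bessel} gives $\sum_jW_j\le\kappa^2s$, so the third term has expectation at most $2\delta\kappa^2s$.

The first three terms on the right of \eqref{eq:split} thus have total expectation at most $8\delta\kappa^2s=c_2\nu^2s/2$. This proves \eqref{eq:step2}.

\medskip
{\em Step 3: passage to shorter pieces.} Let $X_{j,I}$ be the function $X_I$ built from $\phi=\chi\phi_j$. The vector $a+z_Q$ has a density bounded by $1/|B_0|$ and supported in the unit ball, where $\Upsilon\ge1$. So \eqref{eq:step2} implies that, for some $Q\in\cQ$,
\begin{equation}\label{eq:big}
\sum_jT(X_{j,Q},\tau_j/2)^2\ge c\nu^2 .
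\end{equation}

Take $\eta_1=\iota/4$. We have $\tau_j^2\ge\delta^2s\kappa^2/r$ and $h^{2\eta_1}s\ge ch^{-\iota/2}$. If $\eta_3$ and $h_0$ are small, it follows that
$$
(h^{\eta_1}\tau_j/2)^2\ge\|\Upsilon\|_\infty^2\,\kappa^2/r\qquad\mbox{for all }j .
$$
Lemma \ref{lem:bessel}, applied to $\chi v_{a,I}$ for each $a$, then shows that every cube $I$ satisfies
$$
\sum_jT(X_{j,I},h^{\eta_1}\tau_j/2)^2\le\kappa^2\|\Upsilon\|_2^2 .
$$
Moreover, by the definitions of $\tau_j$ and $N$,
$$
\frac{w_j}{\ell^k\tau_j^2}\le\frac{CN}{\delta^2\kappa^2}\le\frac{CKN}{\nu^2}=Cc_1(Kh)^{-k/2}.
$$
Apply Lemma \ref{lem:prune} to each $\chi\phi_j$ with $\tau=\tau_j/2$ and sum over $j$. In view of \eqref{eq:big},
$$
c\nu^2\le C\kappa^2\{h^{\eta_2}+c_1^{2/k}/K\},\qquad\mbox{that is,}\qquad c\le C\{Kh^{\eta_2}+c_1^{2/k}\}.
$$
This is false if $\eta_3<\eta_2$ and $c_1$, $h_0$ are small enough.
\end{proof}

\subsection*{Proof of Theorem \ref{th:approx}}

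Take $r=2N$, with $N$ as in the theorem. By Plancherel's identity $w_j\le2\pi$, and $\nu^2\ge1/K$. Put $h=c'K^{-1-4/k}N^{-2/k}$, where $c'\le1$ is so small that $c_1\nu^2K^{-1-k/2}h^{-k/2}\ge2\pi N$. If $\eta_0=2\eta_3/k$ and $N_0$ is large, Lemma \ref{lem:main} applies. Its second alternative is impossible for $|M|\le N$. Hence every such $M$ has
$$
\|f-f_M\|^2>c_1h/K\ge c_1c'K^{-6}N^{-2/k}.\eqno\Box
$$

\subsection*{Proof of Theorem \ref{th:oracle}}

Multiplication by $\chi$ is bounded on $H^{-\beta}(\R^d)$. By \eqref{eq:A1}, every real $u\in L^2(\R^d)$ satisfies
$$
|\langle\chi\phi_j,u\rangle|=|\langle\psi_j,A(\chi u)\rangle|\le C\|\psi_j\|\,\|u\|_{H^{-\beta}} .
$$
Thus $\|\chi\phi_j\|_{H^\beta}\le C\|\psi_j\|$, and so $w_j\le Ch^{2\beta}\|\psi_j\|^2$.

Put $h=\sigma^{\rho(2)}$, so that $\sigma^2h^{-2\beta-k/2}=h$, and put $\eta_0=\rho(2)\eta_3$. Take the image $f$ of Lemma \ref{lem:main} and any $M\in\cM$. Either the first term in \eqref{eq:risk} exceeds $c_1h/K$, or, by \eqref{eq:trace}, the second is at least
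$$
c\,\sigma^2\kappa^{-2}h^{-2\beta}\sum_{j\in M}w_j\ge cK^{-2-k/2}h .
$$
It remains to note that $2+k/2=(d+3)/2$. \hfill$\Box$

\subsection*{Proof of Theorem \ref{th:select}}

Assume that $R=E\|\hat f-f\|^2$ is finite, and let $M_0=\{j:P(j\in\widehat M)\ge1/2\}$.

The variable $\xi_j=\sigma\langle\varepsilon,\psi_j\rangle$ is centered normal with standard deviation $\sigma_j=\sigma\|\psi_j\|$. By \eqref{eq:select}, $|\langle\hat f-f,\phi_j\rangle|\ge||\xi_j|-\lambda_j|$ for $j\in\widehat M$. The last quantity is below $\sigma_j/7$ with probability at most $4/(7\sqrt{2\pi})<1/4$. Using Lemma \ref{lem:bessel}, we obtain
\begin{equation}\label{eq:M0}
\frac1{196}\sum_{j\in M_0}\sigma_j^2\le E\sum_{j\in\widehat M}\langle\hat f-f,\phi_j\rangle^2\le\kappa^2R .
\end{equation}

Let $\hat\theta'$ be an independent copy of $\hat\theta$. For $j\notin M_0$,
$$
E(\hat\theta_j-\hat\theta_j')^2\ge2P(j\notin\widehat M)\,E\hat\theta_j^2\ge E\hat\theta_j^2 .
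$$
Since $\hat\theta-\hat\theta'$ is $r$-sparse, $E\sum_{j\notin M_0}\hat\theta_j^2\le\nu^{-2}E\|\Phi\hat\theta-\Phi\hat\theta'\|^2\le2R/\nu^2$. Deleting these coordinates from $\hat\theta$ shows that
$$
E\|f-f_{\widehat M\cap M_0}\|^2\le2R+4KR\le6KR .
$$
So some realization $M\in\cM$ of $\widehat M\cap M_0$ has $\|f-f_M\|^2\le6KR$. By \eqref{eq:trace} and \eqref{eq:M0}, the variance term of this fixed model is at most $196KR$. \hfill$\Box$

\subsection*{Proof of Theorem \ref{th:upper}}

{\em Reduction to approximation.} Put $h=\sigma^{\rho(\alpha')}$, so that $\sigma^2h^{-2\beta-k/\alpha'}=h$, and let $n=\lceil1/h\rceil$. Let $V_n\subset L^2(\Omega)$ be the $n^d$-dimensional span of the functions $\prod_{i=1}^d\cos(\pi m_ix_i)$, $0\le m_i<n$. The even periodic extensions of the functions in $\cF_\alpha$ satisfy $\|f(\cdot+u)-f\|^2\le C|u|$ over a period. Jackson's inequality therefore gives ${\rm dist}(f,V_n)^2\le Ch$.

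A function $v\in V_n$, multiplied by a fixed smooth cutoff equal to one on $\Omega$, has $H^\beta(\R^d)$-norm at most $Cn^\beta\|v\|$. By \eqref{eq:A2}, $|\langle v,u\rangle|\le Cn^\beta\|v\|\|Au\|$ for all $u\in L^2(\Omega)$. Hence $v=A^*\psi$ with $\|\psi\|\le Cn^\beta\|v\|$.

In parts 1 and 2 the dictionary will lie in $V_{n'}$ with $n'\le Cn$, and in part 3 the operator is the identity. In all cases, then, $\hat f_M=f_M+H_M\xi$, where $\xi$ is a centered Gaussian vector with covariance at most $\bar\sigma^2I$, and $\bar\sigma^2=C\sigma^2h^{-2\beta}$.

Let $\widehat M$ minimize $-\|\hat f_M\|^2+{\rm Pen}(M)$, where ${\rm Pen}(M)=32\bar\sigma^2|M|\ln p$. We repeat the standard argument (cf.\ Birg\'e \& Massart, 2001). For any $M$,
$$
\|\hat f_{\widehat M}-f\|^2\le\|f_M-f\|^2+2\langle\xi,\hat f_{\widehat M}-f_M\rangle+{\rm Pen}(M)-{\rm Pen}(\widehat M).
$$
The cross term is at most $4\|H_{\widehat M\cup M}\xi\|^2+\frac12\|\hat f_{\widehat M}-f\|^2+\frac12\|f_M-f\|^2$. The variable $\Xi=\max_{M'}\{4\|H_{M'}\xi\|^2-{\rm Pen}(M')\}$ satisfies
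$$
Ee^{\Xi/(16\bar\sigma^2)}\le\sum_{M'}(\sqrt2\,p^{-2})^{|M'|}\le e^{\sqrt2}.
$$
Consequently $E\|\hat f_{\widehat M}-f\|^2\le3\|f_M-f\|^2+4\,{\rm Pen}(M)+C\bar\sigma^2$, and $\Ror$ obeys the same bound. It therefore suffices to construct dictionaries with $p\le h^{-C}$ in which each $f\in\cF_\alpha$ has a model with
\begin{equation}\label{eq:goal}
\|f-f_M\|^2\le Ch,\qquad|M|\le Ch^{-k/\alpha'-d\eta'}\ln(1/h),
\end{equation}
where $\eta'\in(0,1/2)$ is arbitrarily small.

\medskip
{\em Part 2.} Partition $[0,1]^k$ into $O(h^{-k/\alpha})$ cubes $B$ of side at most $h^{1/\alpha}$. Let $\mathcal P$ be the set of polynomials of degree less than $\alpha$ with coefficients in $h\Z\cap[-C,C]$. Given $f_\gamma\in\cF_\alpha$, Taylor's formula provides $P_B\in\mathcal P$ with $|\gamma-P_B|\le Ch$ within sup-distance $2h^{1/\alpha}$ of $B$.

Write $f_P=\ind\{x\le P(t)\}-\ind\{x<0\}$. Then $\|f_\gamma-\sum_B\ind_{B\times[0,1]}f_{P_B}\|^2\le Ch$. The normalized nonzero projections on $V_n$ of the functions $\ind_{B\times[0,1]}f_P$, $P\in\mathcal P$, thus satisfy \eqref{eq:goal} with $\alpha'=\alpha$.

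\medskip
{\em A frame for parts 1 and 3.} Put $\Delta=h^{1/\alpha'}$, so that $\sqrt h\le\Delta\le h^{1/\alpha}$. We use a variant of the local ridgelet frames of Cand\`es and Donoho. Take a real $\varphi\in C_c^\infty((-1,1)^k)$ with $\sum_{l\in\Z^k}\varphi(t-l)^2=1$. Take a real even Schwartz function $g$ with spectrum in $\{1/2\le|\xi|\le2\}$ and
$$
\sum_{j\in\Z}|\hat g(2^{-j}\xi)|^2\big(2\pi/|2^{-j}\xi|\big)^k=1,\qquad\xi\ne0 .
$$
For a column $l\in\Z^k$, a level $j\in\Z$ and $m\in\Z^d$ define
$$
g_{ljm}(t,x)=\Delta^{-k/2}2^{j/2}\varphi(t')\,g\big(2^jx-m\cdot(1,t')\big),\qquad t'=t/\Delta-l .
$$
Parseval's identity for Fourier series, applied in the first coordinate of $m$ and then in the others, gives
\begin{equation}\label{eq:frame}
\sum_m\langle f,g_{ljm}\rangle^2=\frac1{2\pi}\iint\varphi(t')^2\,|\hat g(2^{-j}\xi)|^2\big(2\pi/|2^{-j}\xi|\big)^k|\hat f(t,\xi)|^2\,d\xi\,dt .
\end{equation}
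So the coefficient map $U:L^2(\Omega)\to\ell^2$ is an isometry.

Assign each of the $O(\Delta^{-k})$ columns that meet $[0,1]^k$ to a cube $B$ that it meets. Let $\theta^{B,P}\in\ell^2$ consist of the coefficients of $f_P$ in the columns assigned to $B$, and of zeros elsewhere. By \eqref{eq:frame}, the vector $\theta=\sum_B\theta^{B,P_B}$ satisfies $\|Uf_\gamma-\theta\|^2\le Ch$. On these columns $|\hat f_P(t,\xi)|\le\min(C,2/|\xi|)$. Hence the levels with $2^j<h$ contribute $O(h)$ to $\|\theta\|^2$. The {\em high} levels, those with $2^j>\Delta^{-2}$, contribute $O(\Delta^2)$.

For the remaining levels, let $G$ be the Schwartz primitive of $g$. Then
$$
\langle f_P,g_{ljm}\rangle=\Delta^{k/2}2^{-j/2}\int\varphi(t')^2\Big\{G\big(2^jP(\Delta(l+t'))-m\cdot(1,t')\big)-G\big(-m\cdot(1,t')\big)\Big\}dt' .
$$
Put $m^*=2^j(P(\Delta l),\Delta\nabla P(\Delta l))$. Since $2^j\Delta^2\le1$, the polynomial $2^jP(\Delta(l+t'))-m^*\cdot(1,t')$ has bounded coefficients. Express $G$ through its Fourier transform and pass to the variables $(\xi,\xi t')$. The two integrals become Fourier transforms of functions from a bounded subset of $C_c^\infty(\R^d)$, evaluated at $m-m^*$ and at $m$. They decay uniformly faster than any power.

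Keep only the indices with $|m|\le h^{-\eta'}$ or $|m-m^*|\le h^{-\eta'}$. This costs $O(h)$ in squared error and leaves $O(\Delta^{-k}h^{-d\eta'}\ln(1/h))$ coefficients. As $P$ varies, the indices kept lie in a fixed set $\Lambda$ with
$$
|\Lambda|\le C\Delta^{-k}\sum_{h\le2^j\le\Delta^{-2}}(2^j+h^{-\eta'})(2^j\Delta+h^{-\eta'})^k\le Ch^{-d}.
$$

We return from $\ell^2$ to $L^2(\Omega)$ as in Naimark's dilation. Given finitely many unit vectors $\tilde\phi_i$ in a Hilbert space containing $\ell^2$, let $\mathcal E=UV_n+{\rm span}\{\tilde\phi_i\}$. For any $n'\ge n$ with $(n')^d\ge\dim\mathcal E$, there is a linear isometry $W:\mathcal E\to V_{n'}$ such that $WU$ is the identity on $V_n$. The atoms $\phi_i=W\tilde\phi_i$ have the same Gram matrix as the $\tilde\phi_i$, and
$$
\|f-f_M\|\le2\,{\rm dist}(f,V_n)+{\rm dist}\big(Uf,{\rm span}\{\tilde\phi_i:i\in M\}\big).
$$

\medskip
{\em Part 1.} Here $\Delta^2=h$, so the high levels may be discarded. Let the $\tilde\phi_i$ be the coordinate vectors indexed by $\Lambda$. The resulting dictionary is orthonormal, lies in $V_{n'}$ with $n'\le Cn$, and satisfies \eqref{eq:goal}.

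\medskip
{\em Part 3.} Start with the same coordinate vectors. Let $\bar\theta^{B,P}$ be the restriction of $\theta^{B,P}$ to the high levels, and put $L=\lceil\Delta^2/h\rceil$. For every nonzero $\bar\theta^{B,P}$ add the $L$ vectors
$$
2^{-1/2}\big(\bar\theta^{B,P}/\|\bar\theta^{B,P}\|+e_{B,P,i}\big),\qquad i=1,\ldots,L,
$$
where the $e_{B,P,i}$ are orthonormal and orthogonal to $\ell^2$. Projection on the span of the $e_{B,P,i}$ and the coordinates in $\Lambda$ shows that the whole Gram matrix is at least $I/2$.

The average of these $L$ vectors, multiplied by $\sqrt2\|\bar\theta^{B,P}\|$, approximates $\bar\theta^{B,P}$ with squared error $\|\bar\theta^{B,P}\|^2/L$. The errors for different $B$ are orthogonal. So the high levels of $\theta$ are reproduced with squared error $O(\Delta^2/L)=O(h)$, using $O(h^{-k/\alpha}\Delta^2/h)$ further atoms. Since $(k+2)/\alpha'=1+k/\alpha$, this number is $O(h^{-k/\alpha'})$, and \eqref{eq:goal} follows. \hfill$\Box$

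\end{document}
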